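# On the Speedup of Hessian Inversion for Federated Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** With homogeneous data, federated bilevel algorithms achieve linear speedup in the number of stochastic hypergradients. Each hypergradient, however, contains a Neumann series whose length does not decrease with the number of devices. We determine how much of this cost the devices can share. With $K$ devices, $R$ communication rounds, $Q$ stochastic Hessian-vector products per device per round, and condition number $\kappa$, the minimax normalized squared error of an inverse-Hessian-vector product is of order

$$\min\Big\{1,\ \frac{\kappa}{KQR}+\exp\Big(-\Theta\Big(R\sqrt{Q\min\{Q,\log(eK)\}/\kappa}\Big)\Big)\Big\}.$$

This holds for all $K,Q,R$, and the lower bound covers arbitrary randomized protocols with unlimited messages. In particular, at fixed accuracy, averaging shortens the series by a factor $\Theta(\log K)$ until its length reaches $\sqrt\kappa$. Two momentum-based algorithms attain the bound.

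## 1 Introduction

Many learning tasks that are distributed over devices have two levels, with hyperparameter tuning and meta-learning as standard examples. When all $K$ devices sample from the same distributions, such a task takes the form

$$\min_x\ \Phi(x)=f(x,y^*(x))\qquad \text{s.t.}\quad y^*(x)=\arg\min_y g(x,y), \tag{1.1}$$

where $f=\mathbb E_\xi f(\cdot\,;\xi)$ is the upper-level loss and $g=\mathbb E_\zeta g(\cdot\,;\zeta)$ is the lower-level loss.

The gradient of $\Phi$ involves the inverse of the lower-level Hessian. This matrix is usually too large to form, so its inverse is commonly replaced by a truncated Neumann series, with one fresh sample per term [2, 3, 4]. Gao [1] lets every device evaluate this series locally and periodically averages the models and momenta. The number of hypergradients per device then falls by a factor $K$. The series itself does not benefit: it needs $\Theta(\kappa\log(1/\delta))$ sequential products to reach bias $\delta$, whatever the value of $K$.

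This raises a question. *Can the devices also share the work of inverting the Hessian?* One might expect the answer to be no, since averaging reduces variance and truncation causes bias. We show that the devices can share it, and that without further communication the gain is exactly logarithmic.

### 1.1 Contribution

Our first algorithm adds momentum to the Neumann series and uses a step size of order $(\log K)/Q$. This allows the second moment on each device to grow by a small power of $K$. Averaging absorbs that growth, while the larger step reduces the bias. Our second algorithm uses the first as a preconditioner over several rounds. The results are as follows.

- We prove matching upper and lower bounds on the number of products and rounds, with no logarithmic gap. The best previous round bound improves by a factor $\sqrt{\log K}$, and no further improvement is possible.
- At fixed accuracy, linear speedup in Hessian-vector products is possible exactly when $K=O(\sqrt\kappa)$. It then takes $\Theta(K/\log(eK))$ rounds.
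- The length of the usual Neumann series is optimal among estimators with polynomially bounded variance. Shortening it by a large factor $t$ forces variance $\delta^{-\Omega(t)}$.

| Method or bound | Communication rounds | Gain from $K$ |
|---|---|---|
| Local Neumann or SGD steps, as in [1, 11] | $O(\kappa/Q)$ | ✗ |
| Accelerated minibatch SGD [13] | $O(\sqrt\kappa)$ | ✗ |
| FedAc [14], statistical preconditioning [15] | $\tilde O(\sqrt{\kappa/Q})$ | ✗ |
| Noiseless lower bound [20] | $\Omega(\sqrt\kappa/Q)$ | n/a |
| **This paper** (Corollary 2) | $\Theta\big(\sqrt{\kappa/(Q\log K)}+\sqrt\kappa/Q\big)$ | ✓ |

*Table 1: Rounds needed for fixed accuracy when $K$ is large enough to make the sampling error negligible. An additive 1 is omitted. FedAc assumes uniformly bounded gradient noise, and [15] solves subproblems on $Q$ stored samples.*

## 2 Related Work

### 2.1 Stochastic Bilevel Optimization

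Stochastic Neumann series were used for Newton steps in [5] and for hypergradients in [2, 3, 4]. An antithetic variant was recently proposed in [7]. Other methods track the solution of the linear system across outer iterations [6]. These works analyze particular estimators, whereas we ask what any estimator can achieve.

### 2.2 Federated Learning

For heterogeneous data, [8, 9] assemble the hypergradient over many rounds, and [10] treats its linear system as a federated quadratic problem. For homogeneous data, one-shot averaging of SGD is analyzed for least squares in [12] and for Newton systems in [11]. Table 1 lists the accelerated rates.

The closest work is that of Woodworth, Bullins, Shamir and Srebro [16] on convex optimization with intermittent communication. Their lower bound uses non-quadratic functions and contains a logarithmic factor in $K$ that their upper bound does not match. For quadratics with uniformly bounded gradient noise, one round of averaging is already optimal [17]. Our problem is quadratic, but its noise grows with the iterate. We show that rounds then matter and that the logarithm is attainable.

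Several ingredients are borrowed. The algorithms use the heavy-ball recursion [18], tail averaging [12], shifted preconditioning [15], acceleration under a strong growth condition [19], and iterative refinement. The lower bound combines a tridiagonal chain [20], the argument of [16] that a round advances only as far as its luckiest device, and a random rotation with repeated eigenvalues as in [21]. Trading variance for a logarithmic gain in effective sample size is familiar from species estimation [22].

## 3 Preliminaries

**Assumptions.** We work in the setting of [1].

**Assumption 1.** Every $g(x,\cdot\,;\zeta)$ is $\mu$-strongly convex.

**Assumption 2.** For every sample, $f$ is $L_0$-Lipschitz, $\nabla f$ and $\nabla g$ are $L_1$-Lipschitz, and $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are Lipschitz with constants $L_{21}$ and $L_{22}$.

**Assumption 3.** The variance of $\nabla g(x,y;\zeta)$ is at most $\sigma^2$.

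Let $\kappa=L_1/\mu$. Dividing $g$ by $L_1$ does not change (1.1), so from now on $\nabla g$ is 1-Lipschitz and $\mu=1/\kappa$.

**Stochastic Hypergradient.** Fix $(x,y)$ and write $H(\zeta)=\nabla^2_{yy}g(x,y;\zeta)$, $H=\mathbb EH(\zeta)$ and $b=\nabla_yf(x,y)$. The vector

$$\tilde\nabla\Phi(x,y)=\nabla_xf(x,y)-\nabla^2_{xy}g(x,y)\,z^*,\qquad z^*=H^{-1}b,$$

equals $\nabla\Phi(x)$ when $y=y^*(x)$. The Neumann estimator of $z^*$ is an iterate of

$$z_{j+1}=z_j-\theta\,(H(\zeta_j)z_j-b),\qquad z_0=0. \tag{3.1}$$

Write $\|z\|_H^2=z^\top Hz$. Since $H(\zeta)^2\preceq H(\zeta)$,

$$\mathbb E\|(H(\zeta)-H)z\|^2\le\|z\|_H^2 . \tag{3.2}$$

**Protocols.** An *instance* consists of a dimension, a known vector $b$ with $\|b\|\le1$, and an unknown distribution of symmetric matrices with $\mu I\preceq H(\zeta)\preceq I$.

A *protocol* has $R$ rounds, in each of which every device takes $Q$ steps. In a step, a device chooses at most $B$ vectors and receives their products with one fresh sample $H(\zeta)$. Its choice may depend arbitrarily on $b$, on shared randomness, on its own observations, and on everything any device observed in earlier rounds. The output $\hat z$ may depend on all observations.

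The block size $B$ is any number that does not depend on the dimension. It accommodates variance-reduced estimators that apply one sample to two vectors. Our algorithms use $B=1$. The minimax risk is

$$\mathcal R=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mu^2\,\mathbb E\|\hat z-z^*\|^2 .$$

A bound $\mathbb E\|\hat z-z^*\|_H^2\le\epsilon\|z^*\|_H^2$ implies risk at most $\epsilon$, because $\|z^*\|_H^2\le\kappa$. Throughout, $c$ and $C$ denote positive absolute constants, and

$$s=\min\{Q,\,1+\ln K\},\qquad \omega=\sqrt{Qs/\kappa},\qquad \tau=\frac{\kappa}{KQR}.$$

All proofs are in the appendix.

## 4 Momentum-Based Algorithms for Federated Hessian Inversion

### 4.1 Local Neumann Series with Momentum

Algorithm 1 adds momentum to (3.1) and communicates once.

> **Algorithm 1: LocalNSM$(b)$**
>
> Set $\theta=s/(64Q)$ and $\rho=1-\sqrt{\theta\mu}/2$.
>
> 1. Each device sets $z_0=u_{-1}=0$. For $j=0,\dots,Q-1$, it draws $\zeta_j$ and computes
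> $$u_j=\rho^2u_{j-1}+H(\zeta_j)z_j-b,\qquad z_{j+1}=z_j-\theta u_j.$$
> 2. Each device uploads the average of its $z_j$ over $Q/2<j\le Q$.
> 3. The server returns the average $\hat z$ of the uploads.

**Theorem 1.** If $\omega\ge1$, Algorithm 1 satisfies

$$\mathbb E\|\hat z-z^*\|_H^2\le400\Big(\frac{\kappa}{KQ}+e^{-\omega/16}\Big)\|z^*\|_H^2 .$$

Moreover, $\hat z=\hat Mb$ for a random matrix $\hat M$ that does not depend on $b$, and $\mathbb E\hat M$ is a polynomial in $H$.

**Remark 1.** At fixed accuracy, Algorithm 1 needs $Q=O(\kappa/\log(eK)+\sqrt\kappa)$. The averaged Neumann series with $\theta\le1$ needs $Q=\Omega(\kappa)$ for every $K$.

### 4.2 Local Neumann Series with Momentum and Residual Correction

With more rounds, Algorithm 1 can precondition an accelerated method on the server. It is then applied only to residuals, so the noise that it amplifies is proportional to the residual.

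Let $C_0$ be a sufficiently large absolute integer, and set

$$T=\lfloor R/5\rfloor,\qquad \alpha=\min\Big\{1,\ \frac{\omega}{\sqrt{C_0}},\ \frac1{T\sqrt\tau}\Big\},\qquad \nu=\mu(\alpha^{-2}-1).$$

Let $\mathrm{Prec}(r)$ denote Algorithm 1 run on the samples $(H(\zeta)+\nu I)/(1+\nu)$ with right-hand side $r/(1+\nu)$. This problem has condition number $\kappa'=(1+\nu)/(\mu+\nu)$. Put $\omega'=\sqrt{Qs/\kappa'}$ and

$$\eta^2=400\Big(\frac{\kappa'}{KQ}+e^{-\omega'/16}\Big),\qquad \chi=\frac{1+\eta}{1-\eta},$$

$$\lambda_-=(1-\eta)\alpha^2,\qquad \lambda_+=1+\eta,\qquad h=\frac1{\chi^2\lambda_+},\qquad a=\alpha\chi^{-5/2}.$$

> **Algorithm 2: LocalNSM-RC$(b)$**
>
> *Subroutine* $\mathrm{Solve}(r)$. Set $z_0=v_0=0$. For $t=0,\dots,T-1$:
>
> 1. Set $w_t=(z_t+av_t)/(1+a)$.
> 2. In one round, compute $\hat r_t=\hat H_tw_t-r$, where $\hat H_t$ averages $KQ$ fresh samples.
> 3. In one round, compute $d_t=\mathrm{Prec}(\hat r_t)$.
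> 4. Set $z_{t+1}=w_t-hd_t$ and $v_{t+1}=(1-a)v_t+aw_t-(a/\lambda_-)d_t$.
>
> The subroutine returns $z_T$.
>
> *Main routine.* Compute $z'=\mathrm{Solve}(b)$. In $T$ rounds, compute $r'=b-\hat Hz'$, where $\hat H$ averages $KQT$ fresh samples. Return $\hat z=z'+\mathrm{Solve}(r')$.

The algorithm uses $5T\le R$ rounds and communicates only vectors.

**Theorem 2.** If $Q\ge C_0$, $R\ge5$ and $\tau\le1/C_0$, Algorithm 2 satisfies

$$\mathbb E\|\hat z-z^*\|_H^2\le C\big(\tau+e^{-cR\omega}\big)\|z^*\|_H^2 .$$

**Corollary 1.** For all $K,Q,R\ge1$, we have $\mathcal R\le C\min\{1,\ \tau+e^{-cR\omega}\}$.

### 4.3 Optimality of the Two Algorithms

**Theorem 3.** For all $K,Q,R\ge1$ and $\kappa\ge2$,

$$\mathcal R\ \ge\ \max\Big\{\frac{\min\{1,\tau\}}{648},\ \frac{e^{-40R\omega}}{64}\Big\}.$$

**Corollary 2.** Let $\kappa\ge2$, $0<\epsilon\le10^{-4}$ and $\ell=\ln(1/\epsilon)$. Given $R$, the least $Q$ that achieves risk $\epsilon$ is

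$$\Theta\Big(1+\frac{\kappa}{KR\epsilon}+\frac{\sqrt\kappa\,\ell}{R}+\frac{\kappa\,\ell^2}{R^2\log(eK)}\Big).$$

Given $Q$, the least $R$ is

$$\Theta\Big(1+\frac{\kappa}{KQ\epsilon}+\frac{\sqrt\kappa\,\ell}{Q}+\ell\sqrt{\frac{\kappa}{Q\log(eK)}}\Big).$$

**Remark 2.** Linear speedup means $QR=O(\kappa/(K\epsilon))$. Multiplying the first formula by $R$ shows that it is possible exactly when $K=O(\sqrt\kappa/(\epsilon\ell))$. The number of rounds it requires is then $\Theta(1+K\epsilon\ell^2/\log(eK))$.

**Remark 3.** Suppose the devices could form and upload their Hessians, with overall average $\hat H$. Then $\hat H^{-1}b-z^*=\hat H^{-1}(H-\hat H)z^*$, and (3.2) gives risk at most $\tau$. The exponential term is therefore the cost of working with products instead of matrices.

The lower bound also constrains the single-device estimators used inside methods such as [1].

**Corollary 3.** Let $\kappa\ge2$, $0<\delta\le1/128$ and $V\ge1$. Suppose a single-device estimator uses at most $Q$ samples and satisfies, on every instance,

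$$\mu\|\mathbb E\hat z-z^*\|\le\delta,\qquad \mu^2\,\mathbb E\|\hat z-\mathbb E\hat z\|^2\le V.$$

Then

$$Q=\Omega\Big(\frac{\kappa\log^2(1/\delta)}{\log(V/\delta)}\Big).$$

**Remark 4.** The Neumann estimator with $\theta=1$ meets these conditions with $V=1$ and $Q=\lceil\kappa\ln(1/\delta)\rceil$. Its length is thus optimal whenever $V\le\delta^{-O(1)}$. Any substantially shorter estimator must have large variance on each device.

Finally, both bounds carry over to the hypergradient.

**Corollary 4.** Under Assumptions 1–3, with $R\ge3$ rounds of $Q$ samples per device, $\tilde\nabla\Phi(x,y)$ can be estimated with mean squared error

$$O\big(L_0^2\kappa^2\min\{1,\tau+e^{-cR\omega}\}\big).$$

Conversely, let $\kappa\ge2$. Over problems that satisfy Assumptions 1–3 with $\mu=1/\kappa$ and all other constants $O(1)$, every method for estimating $\nabla\Phi(0)$ has worst-case mean squared error

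$$\Omega\big(\kappa^2\min\{1,\tau+e^{-40R\omega}\}\big).$$

This holds even if $y^*(0)$ is given and each sample supplies its value, gradient and second-derivative products at a point of the method's choice.

## 5 Conclusion

We determined the product and round complexity of Hessian inversion on homogeneous devices. Additional devices reduce the sampling error linearly, and they reduce the required length of the local computation logarithmically. Two momentum-based algorithms achieve both gains.

The results concern one hypergradient. They do not settle the total cost of solving (1.1), where work can be shared across outer iterations. The lower bound also requires high dimension and does not cover methods that store a sample and query it again later.

## References

[1] H. Gao. On the convergence of momentum-based algorithms for federated bilevel optimization problems. arXiv, 2022.

[2] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

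[3] K. Ji, J. Yang, Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. ICML, 2021.

[4] J. Yang, K. Ji, Y. Liang. Provably faster algorithms for bilevel optimization. NeurIPS, 2021.

[5] N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. JMLR, 2017.

[6] M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.

[7] J. Bohne, P. Polak, G. Kazantsev, D. Rosenberg. Your hypergradient is skewed: Antithetic Neumann estimation for bilevel optimization. arXiv:2611.15895, 2026.

[8] D. A. Tarzanagh, M. Li, C. Thrampoulidis, S. Oymak. FedNest: Federated bilevel, minimax, and compositional optimization. ICML, 2022.

[9] P. Xiao, K. Ji. Communication-efficient federated hypergradient computation via aggregated iterative differentiation. ICML, 2023.

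[10] J. Li, F. Huang, H. Huang. Communication-efficient federated bilevel optimization with global and local lower level problems. NeurIPS, 2023.

[11] B. Bullins, K. K. Patel, O. Shamir, N. Srebro, B. Woodworth. A stochastic Newton algorithm for distributed convex optimization. NeurIPS, 2021.

[12] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Parallelizing stochastic gradient descent for least squares regression. JMLR, 2018.

[13] B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. NeurIPS, 2021.

[14] H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. NeurIPS, 2020.

[15] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.

[16] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

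[17] B. Woodworth et al. Is local SGD better than minibatch SGD? ICML, 2020.

[18] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys., 1964.

[19] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.

[20] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[21] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[22] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.

## Appendix A. Proof of Theorem 1

**The scalar recursion.** We have $\theta\le1/64$ and $1-\rho=\omega/(16Q)\le1/16$. Let the polynomials $P_j(\lambda)$ and $U_j(\lambda)$ solve

$$X_{j+1}=(1+\rho^2-\theta\lambda)X_j-\rho^2X_{j-1},$$

with $P_{-1}=P_0=1$ and with $U_0=0$, $U_1=1$. For $j\ge0$,

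$$P_{j-1}-P_j=\theta\lambda U_j, \tag{A.1}$$

since both sides satisfy the recursion and agree at $j=0,1$.

For $\lambda\in[\mu,1]$, define $\phi$ by $2\rho\cos\phi=1+\rho^2-\theta\lambda$. Then

$$2\rho(1-\cos\phi)=\theta\lambda-\theta\mu/4\in[\tfrac34\theta\lambda,\ \theta\lambda].$$

Hence $\phi$ is real, $\cos\phi\ge119/120$, and $\sin^2\phi\ge\theta\lambda/2$. Solving the recursion gives

$$U_j=\rho^{j-1}\frac{\sin j\phi}{\sin\phi},\qquad P_j=\rho^j\Big(\cos j\phi+\frac{\cos\phi-\rho}{\sin\phi}\sin j\phi\Big).$$

Since $1+(\cos\phi-\rho)^2/\sin^2\phi=\theta\lambda/\sin^2\phi\le2$, we obtain

$$|P_j|\le\sqrt2\,\rho^j,\qquad \lambda\theta^2U_j^2\le2\theta\rho^{2(j-1)}. \tag{A.2}$$

**Second moments on one device.** The iterates are linear in $b$, so we normalize $\|z^*\|_H=1$. The vectors $\xi_i=(H-H(\zeta_i))z_i$ are martingale differences, and

$$z_j=(I-P_j(H))z^*+\theta\sum_{i<j}U_{j-i}(H)\xi_i . \tag{A.3}$$

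By (A.1), $\mathbb Ez_j=\theta\sum_{i=1}^jU_i(H)b$. This proves the last claim of the theorem.

Let $E_j=\mathbb E\|z_j\|_H^2$ and $\Gamma=\max_{j\le Q}E_j$. Orthogonality of martingale differences, (3.2) and (A.2) give

$$E_j\le6+2\theta\sum_{i<j}\rho^{2(j-i-1)}E_i .$$

By induction $E_j\le6(1+2\theta)^j$, so $\Gamma\le6e^{s/32}$.

If $\omega\ge s$, then $\theta\le\mu/64$ and $2\theta/(1-\rho^2)\le4\sqrt{\theta/\mu}\le1/2$. In that case induction gives the better bound $\Gamma\le12$.

**Averaging.** By (A.2), the squared bias of an upload in the $H$-norm is at most $2\rho^Q\le2e^{-\omega/16}$.

Sum (A.3) over $Q/2<j\le Q$. By (A.1), the coefficient of $\xi_i$ telescopes to $W_i(H)$, where $\lambda W_i(\lambda)$ is a difference of two of the $P_j$ with $j\ge0$. Thus $\lambda W_i(\lambda)^2\le8\kappa$. At least $Q/2$ iterates are averaged, so an upload has variance at most

$$(2/Q)^2\cdot Q\cdot8\kappa\Gamma=32\kappa\Gamma/Q$$

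in the $H$-norm. The devices are independent, so

$$\mathbb E\|\hat z-z^*\|_H^2\le2e^{-\omega/16}+\frac{32\kappa\Gamma}{KQ}.$$

If $\omega\ge s$, the last term is at most $384\kappa/(KQ)$. If $1\le\omega<s$, we use $\kappa/Q=s/\omega^2\le s$ and $K\ge e^{s-1}$ to bound it by

$$192\,e\,s\,e^{-31s/32}\le212\,e^{-s/16}\le212\,e^{-\omega/16}.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

**The preconditioner.** We have $\kappa'\le1+\alpha^2\kappa\le2Qs/C_0$, so $\omega'^2\ge C_0/2$. Since $s\le K$, also $\kappa'/(KQ)\le2/C_0$. For large $C_0$, it follows that $\eta\le1/10$ and $\alpha/2\le a\le1$.

Let $S=H+\nu I$. By Theorem 1, $\mathrm{Prec}(r)=\hat Mr$, where

$$\mathbb E\|\hat Mr-S^{-1}r\|_S^2\le\eta^2\,r^\top S^{-1}r$$

and $M=\mathbb E\hat M$ is a polynomial in $H$. Applying Jensen's inequality with $r$ an eigenvector of $H$ gives

$$(1-\eta)S^{-1}\preceq M\preceq(1+\eta)S^{-1}.$$

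Use the inner product $\langle u,v\rangle_\star=u^\top M^{-1}v$. Then

$$\mathbb E\|\hat Mr\|_\star^2\le\frac{(1+\eta)^2}{1-\eta}\,r^\top S^{-1}r\le\chi^2\,r^\top Mr. \tag{B.1}$$

The eigenvalues of $MH$ lie in $[\lambda_-,\lambda_+]$, and $\|M\|\le\lambda_+\alpha^2\kappa$.

**One call of Solve.** Consider $\mathrm{Solve}(b)$ for an arbitrary $b$. Put $Z=\|z^*\|_H^2$ and $F(z)=\frac12\|z-z^*\|_H^2$. In the inner product $\star$, the function $F$ is $\lambda_-$-strongly convex and $\lambda_+$-smooth, and its gradient at $w_t$ is $G_t=M(Hw_t-b)$.

Let $\mathbb E_t$ denote expectation given all earlier iterations. Steps 2 and 3 use independent samples, so $\mathbb E_td_t=G_t$. By (B.1) and (3.2),

$$\mathbb E_t\|d_t\|_\star^2\le\chi^2\Big(\|G_t\|_\star^2+\frac{\lambda_+\alpha^2\kappa}{KQ}\|w_t\|_H^2\Big). \tag{B.2}$$

Smoothness gives

$$\mathbb E_tF(z_{t+1})\le F(w_t)-h\|G_t\|_\star^2+\tfrac12\lambda_+h^2\,\mathbb E_t\|d_t\|_\star^2 .$$

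Convexity of the squared norm and the identity $a(v_t-w_t)=w_t-z_t$ give

$$\begin{aligned}\tfrac{\lambda_-}2\mathbb E_t\|v_{t+1}-z^*\|_\star^2\le{}&\tfrac{\lambda_-}2\big[(1-a)\|v_t-z^*\|_\star^2+a\|w_t-z^*\|_\star^2\big]+\tfrac{a^2}{2\lambda_-}\mathbb E_t\|d_t\|_\star^2\\&+(1-a)\langle G_t,z_t-w_t\rangle_\star+a\langle G_t,z^*-w_t\rangle_\star .\end{aligned}$$

By convexity and strong convexity, the second line is at most

$$(1-a)F(z_t)-F(w_t)-\tfrac{a\lambda_-}{2}\|w_t-z^*\|_\star^2.$$

Define $\mathcal L_t=F(z_t)+\frac{\lambda_-}2\|v_t-z^*\|_\star^2$. Add the two bounds, and use (B.2) together with $\lambda_+h^2=a^2/\lambda_-=h/\chi^2$. The terms in $\|G_t\|_\star^2$ cancel. Since $h\lambda_+\le1$,

$$\mathbb E_t\mathcal L_{t+1}\le(1-a)\mathcal L_t+\frac{\alpha^2\kappa}{KQ}\|w_t\|_H^2 .$$

Because $a^2\lambda_+\le\lambda_-$, we have $F(w_t)\le2F(z_t)+2a^2F(v_t)\le2\mathcal L_t$. Hence $\|w_t\|_H^2\le2Z+8\mathcal L_t$. Because $R\le10T$, we also have $\alpha^2\kappa/(KQ)=\alpha^2R\tau\le20a\sqrt\tau$. Therefore, whenever $\mathbb E\mathcal L_t\le Z$,

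$$\mathbb E\mathcal L_{t+1}\le(1-a)\,\mathbb E\mathcal L_t+200a\sqrt\tau\,Z .$$

Now $\mathcal L_0\le Z$ and $200\sqrt\tau\le1$, so $\mathbb E\mathcal L_t\le Z$ for all $t$ by induction. Unrolling the recursion yields

$$\mathbb E\|\mathrm{Solve}(b)-H^{-1}b\|_H^2\le\gamma\|H^{-1}b\|_H^2,\qquad \gamma=2(1-a)^T+400\sqrt\tau\le4. \tag{B.3}$$

**The correction.** Let $\Delta=H^{-1}(H-\hat H)z'$, so that $H^{-1}r'=z^*-z'+\Delta$. Given $z'$, the vector $\Delta$ has mean zero. By (B.3), $\mathbb E\|z'\|_H^2\le9Z$, so (3.2) gives

$$\mathbb E\|\Delta\|_H^2\le\frac{9\kappa Z}{KQT}\le90\tau Z.$$

Since $\hat z-z^*=(\mathrm{Solve}(r')-H^{-1}r')+\Delta$, a second use of (B.3) gives

$$\mathbb E\|\hat z-z^*\|_H^2\le2\gamma(\gamma+90\tau)Z+180\tau Z\le C\big((1-a)^{2T}+\tau\big)Z .$$

It remains to bound $(1-a)^{2T}$, which is at most $e^{-\alpha T}$.

- If $\alpha=1/(T\sqrt\tau)$, it is at most $e^{-1/\sqrt\tau}\le2\tau$.
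- If $\alpha=\omega/\sqrt{C_0}$, it is at most $e^{-cR\omega}$.
- If $\alpha=1$, then $\kappa'=\kappa$, $\omega'=\omega\ge\sqrt{C_0}$, and $(1-a)^2\le25\eta^2\le1/4$. When $\kappa/(KQ)\ge e^{-\omega/16}$, this gives $(1-a)^{2T}\le25\eta^24^{1-T}\le C\tau$. Otherwise $25\eta^2\le20000e^{-\omega/16}\le e^{-\omega/32}$, which gives $(1-a)^{2T}\le e^{-cR\omega}$. $\blacksquare$

## Appendix C. Proof of Theorem 3

We first show that a batch of products, however large, advances only one step along a rotated chain.

**Lemma 1.** Let $\Lambda$ be a symmetric tridiagonal $n\times n$ matrix, let $D<n$, and let $m=3n(N+1)$. Identify $\mathbb R^{nm}$ with the $n\times m$ matrices, and fix a unit vector $\psi\in\mathbb R^m$. For a Haar-random orthogonal map $O$ of $\mathbb R^{nm}$, define

$$Av=O(\Lambda\,O^\top v),\qquad b=O(e_1\psi^\top).$$

Suppose an algorithm receives $b$, obtains at most $N$ products with $A$ in $D$ adaptive batches, and outputs $\hat v$. Then for every $u\in\mathbb R^n$,

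$$\mathbb E\|\hat v-O(u\psi^\top)\|^2\ge\tfrac12\sum_{i>D+1}u_i^2 .$$

*Proof.* Fix the algorithm's random seed. We simulate the algorithm with an observer who adaptively evaluates $O$ and $O^\top$. Suppose the evaluations so far specify $O$ exactly on a subspace $V$. Conditionally on them, $O$ restricted to $V^\perp$ is a uniformly random isometry onto $(OV)^\perp$. This standard fact follows by induction from the invariance of Haar measure.

For a subspace $W\subseteq\mathbb R^m$, let $V(W,j)$ consist of the matrices whose first $j$ rows lie in $W+\mathbb R\psi$ and whose other rows lie in $W$. Since $\Lambda$ is tridiagonal,

$$\Lambda V(W,j)\subseteq V(W,j+1). \tag{C.1}$$

Initially the observer knows $b$, that is, it knows $O$ on $V(\{0\},1)$.

Suppose it knows $O$ on $V=V(W,j)$. It *absorbs* a vector $v$ as follows. It evaluates $X=O^\top v$ and adds to $W$ the rows of the component of $X$ in $V^\perp$, obtaining $W'$. It then evaluates $O$ on $V(W',j)$, which contains both $V$ and $X$. There will be at most $N+1$ absorptions, so $\dim W\le n(N+1)$ throughout.

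Let $\Pi_W$ be the orthogonal projection onto $W$. We claim that an absorption increases $\|\Pi_W\psi\|^2$ by at most $1/(2(N+1))$ in conditional expectation.

If the component of $X$ in $V^\perp$ is zero, nothing changes. Otherwise its direction is that of a standard Gaussian element of $V^\perp$. Such an element has independent rows. The first $j$ are standard Gaussian in $(W+\mathbb R\psi)^\perp$, and the others are standard Gaussian in $W^\perp$.

Adding the first $j$ rows gives a space $W_1$ with $\Pi_{W_1}\psi=\Pi_W\psi$. The projections of the other rows onto $W_1^\perp$ span a uniformly random subspace of $W_1^\perp$ of dimension at most $n$. Since $\dim W_1^\perp\ge2n(N+1)$, the claim follows.

Before batch $j$, the observer knows $O$ on $V(W,j)$. It absorbs the queries of that batch one at a time and then evaluates $O$ on $V(W,j+1)$. By (C.1), it can now answer all of them. After the last batch it absorbs $\hat v$.

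At the end, the rows of $O^\top\hat v$ with index greater than $D+1$ lie in $W$. Therefore

$$\|\hat v-O(u\psi^\top)\|^2\ge(1-\|\Pi_W\psi\|^2)\sum_{i>D+1}u_i^2 .$$

By the claim, $\mathbb E\|\Pi_W\psi\|^2\le1/2$. $\blacksquare$

**The exponential term.** Let $p=s/Q$, and choose $q\in(0,1)$ with $(1-q)^2/(8q)=\mu/p$. Then

$$\ln(1/q)\le(1-q)/\sqrt q=\sqrt8\,\omega/s. \tag{C.2}$$

Put $D=\lfloor6Rs\rfloor$, and take $n>D+1$ with $q^{2n}\le q^{2D+2}/2$. Define $\Lambda$ by

$$8\,w^\top\Lambda w=(\sqrt{1-q}\,w_1-w_2)^2+\sum_{i=2}^{n-1}(w_i-w_{i+1})^2+(1-q)w_n^2 .$$

This matrix is tridiagonal and satisfies $0\preceq\Lambda\preceq I/2$. Substitution shows that $(\mu I+p\Lambda)u=\mu e_1$ has the solution

$$u_1=\frac1{1+q},\qquad u_i=\frac{\sqrt{1-q}\;q^{i-1}}{1+q}\quad(i\ge2).$$

Its tail satisfies

$$\sum_{i>D+1}u_i^2=\frac{q^{2D+2}-q^{2n}}{(1+q)^3}\ge\frac{q^{2D+2}}{16}. \tag{C.3}$$

Take $A$ and $b$ from Lemma 1 with $N=BKQR$, and let

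$$H(\zeta)=\mu I+\zeta A,\qquad \zeta\sim\mathrm{Bernoulli}(p).$$

For every $O$ this is a valid instance, because $\mu\le1/2$. Its solution satisfies $\mu z^*=O(u\psi^\top)$.

Let $Y_{k,r}$ count the steps with $\zeta=1$ on device $k$ in round $r$. Condition on all the variables $\zeta$, which are independent of $O$. A step with $\zeta=0$ needs no access to $A$. Within a round the devices do not see each other's answers, so their $i$-th steps with $\zeta=1$ can be answered in one batch. The protocol can thus be simulated with

$$Y=\sum_{r=1}^R\max_kY_{k,r}$$

batches.

If $s=Q$, then $\max_kY_{k,r}\le s$. If $s=1+\ln K$, then

$$\mathbb E\max_kY_{k,r}\le\ln\big(K\,\mathbb Ee^{Y_{1,r}}\big)\le\ln K+(e-1)s\le3s.$$

By Markov's inequality, $Y\le D$ with probability at least $1/2$. On that event, apply Lemma 1 to $\hat v=\mu\hat z$. Using (C.2), (C.3) and $2D+2\le14Rs$, we get

$$\mu^2\,\mathbb E\|\hat z-z^*\|^2\ge\frac{q^{2D+2}}{64}\ge\frac{e^{-40R\omega}}{64}.$$

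This is an average over $O$, so the worst-case risk is at least as large.

**The sampling term.** In dimension one, take $b=1$ and $H(\zeta)=\mu+\zeta/2$. Let $\zeta$ be Bernoulli with parameter either $\mu$ or $(1-t)\mu$, where $t=\frac12\min\{1,\sqrt\tau\}$. The two values of $\mu z^*$ are $2/3$ and $2/(3-t)$, which differ by at least $2t/9$.

The Kullback–Leibler divergence of the second law of all $KQR$ samples from the first is at most $KQR\,t^2\mu/(1-\mu)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound then gives risk at least

$$\frac14\Big(\frac{2t}9\Big)^2\cdot\frac12=\frac{\min\{1,\tau\}}{648}.\qquad\blacksquare$$

## Appendix D. Proofs of the Corollaries

**Corollary 1.** The output $0$ has risk at most 1. If $R<5C_0$, use Algorithm 1 when $\omega\ge1$ and output $0$ otherwise.

If $R\ge5C_0$, merge every $C_0$ rounds into one. This gives $Q'=C_0Q$ and $R'=\lfloor R/C_0\rfloor\ge5$, and it changes $\tau$ and $R\omega$ by constant factors only. If the new value of $\tau$ exceeds $1/C_0$, output $0$. Otherwise apply Theorem 2. $\blacksquare$

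**Corollary 2.** By Corollary 1 and Theorem 3, the conditions $\tau=O(\epsilon)$ and $R\omega=\Omega(\ell)$ are necessary and, with suitable constants, sufficient. The second condition is equivalent to the pair

$$QR=\Omega(\sqrt\kappa\,\ell),\qquad QR^2\log(eK)=\Omega(\kappa\ell^2).$$

Solving for $Q$ or for $R$ gives the two formulas. $\blacksquare$

**Corollary 3.** Average $K=\lceil V/\delta^2\rceil$ independent copies of the estimator. This is a one-round protocol with risk at most $2\delta^2$. Theorem 3 gives

$$40\omega\ge\ln\frac1{128\delta^2}\ge\ln\frac1\delta.$$

Hence $Q(1+\ln K)\ge\kappa\ln^2(1/\delta)/1600$, and $1+\ln K=O(\log(V/\delta))$. $\blacksquare$

**Corollary 4.** For the upper bound, use three phases of $\lfloor R/3\rfloor$ rounds. The first averages stochastic gradients of $f$, giving an estimate of $\nabla_xf$ and an estimate $\hat b$ with $\|\hat b\|\le L_0$. The second applies Corollary 1, after scaling, to obtain $\hat z\approx H^{-1}\hat b$. The third averages $\nabla^2_{xy}g(x,y;\zeta)\hat z$.

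Since $\|\nabla^2_{xy}g\|\le1$, the second phase contributes the stated error. The other two contribute $O(L_0^2\kappa^2/(KQR))$, because $\mathbb E\|\hat z\|^2=O(L_0^2\kappa^2)$. This is within the same bound.

For the lower bound, take any instance from Section 3 and set

$$f(x,y)=\sin(b^\top y),\qquad g(x,y;\zeta)=\tfrac\mu2\|y\|^2+\sqrt{1+y^\top(H(\zeta)-\mu I)y}-x^\top y .$$

The function $w\mapsto\sqrt{1+\|w\|^2}$ is convex, and its first three derivatives are bounded by absolute constants. Composing it with $(H(\zeta)-\mu I)^{1/2}$ shows that Assumptions 1–3 hold with $L_0=1$, $L_1=2$, $L_{21}=0$, $L_{22}=O(1)$ and $\sigma=1$.

We have $y^*(0)=0$ and $\nabla^2_{yy}g(0,0;\zeta)=H(\zeta)$, so $\nabla\Phi(0)=H^{-1}b$. The value and gradient of $g(\cdot\,;\zeta)$ at $(x,y)$, and its second-derivative products with a vector $v$, can all be computed from $H(\zeta)y$ and $H(\zeta)v$. Any method for estimating $\nabla\Phi(0)$ therefore yields a protocol in the sense of Section 3, and Theorem 3 applies. $\blacksquare$
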